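\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\FF{\mathcal F}
\def\NN{\mathcal N}
\def\PP{\mathcal P}
\def\RR{\mathcal R}
\def\one{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An ODE Approach to Minimax Regret for Online Matching\\ in Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online matching in the sparse stochastic block model. In this problem, $n$ agents arrive one at a time and must be matched irrevocably to a heterogeneous pool, and the benchmark is the best online policy that knows the model. We describe the pool by an ordinary differential equation (ODE) whose control is the priority order of the classes. The optimal value of the discretized ODE is both concave and smooth, and its gradient tells which classes are hard to match. With known parameters, this gives a policy that loses only a constant number of matches and runs in time polynomial in $n$ and the number of classes. With unknown parameters, the minimax regret is $\Theta(n^{3/5})$, even though every edge is observed. If the planner must name a class before seeing the edges, the minimax regret is $\Theta(n^{2/3})$. The previous guarantee in this bandit setting had an exponent above $3/4$.
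\end{abstract}

\section{Introduction}
Online matching is a basic model of sequential decision-making under uncertainty. Requests arrive over time, each is compatible with a few resources, and a resource that has been assigned cannot be recovered. The model describes advertising and many other allocation platforms \citep{kvv,mehta}. Such platforms rarely know their demand in advance, so they must learn it while spending the resources that it will later need.

This paper concerns the sparse stochastic block model, in which two agents are compatible with a probability of order $1/n$ that depends on their classes. Two questions about this model have remained open. The first is how to match optimally when the parameters are known. \citet{bcss} showed that three natural fast rules are asymptotically suboptimal, and their only optimal method is a dynamic program whose size is exponential in the number of classes. The second is the cost of learning the parameters. \citet{ccp} proposed a bandit version of the Balance rule and bounded its regret by $O(n^{(3+q)/4})$ for $0<q<1$. We know of no earlier lower bound for this learning problem.

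Our starting point is the work of \citet{daihe} on dynamic matching markets. They replace the random pool by an ODE for the number of agents of each type, with a drift determined by giving priority to hard-to-match agents. In their network, the hard-to-match types are specified in advance. In a general block model, which classes are hard to match depends on the pool, the remaining time, and the planner's own future decisions. We therefore keep their form of drift and let the priority order be a control. The resulting control problem is a convex program, and the gradient of its value ranks the classes.

The sensitivity of this ranking determines the regret. An error of size $\varepsilon$ in the parameters changes the normalized value by $O(\varepsilon)$, but it can change the gradient by order $\sqrt\varepsilon$. Early decisions must therefore be made with a gradient that is far less accurate than the parameter estimates. We show that no algorithm escapes this effect, and that it leads to the exponent $3/5$ in place of the usual $1/2$.

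\subsection{Contributions and Outline}
All of our guarantees are relative to the best online policy that knows the parameters, and none needs a nondegeneracy assumption.
\begin{itemize}
\item We prove that the value of the discretized ODE is concave and smooth, with a smoothness constant that does not depend on the number of classes. The resulting \emph{Index Algorithm} runs in polynomial time and is within $a^2+1$ matches of optimal, where $a$ bounds the compatibility rates. This gives the efficient asymptotically optimal policy missing from \citet{bcss}.
\item We show that the minimax regret is $\Theta(n^{3/5})$ when the planner sees the neighbors of each arrival. The upper bound is attained by a polynomial-time \emph{Plug-in Algorithm}. The lower bound needs only five offline classes.
\item We show that the minimax regret is $\Theta(n^{2/3})$ when the planner names a class first and learns only whether the attempt succeeded. The upper bound improves on that of \citet{ccp}, and the lower bound shows that the exponent cannot be reduced further.
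\end{itemize}

\noindent
Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} presents the two networks behind the lower bounds. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conclusion} lists the remaining questions. The proofs are in the Appendix.

\section{A Model of Online Matching in Heterogeneous Networks}
\label{sec:model}
Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $e_j$ is the $j$th unit vector, and $u(S)=\sum_{j\in S}u_j$. Inequalities between vectors are coordinatewise.

\subsection{Heterogeneous Agents}
The pool starts with $N_j\ge0$ offline agents of \emph{class} $j\in[K]$, where $\sum_jN_j\le n$. One online agent arrives in each round $t=0,\ldots,n-1$. The \emph{types} of the online agents are independent draws from a distribution $\nu$ on $[M]$. Classes and types are visible to the planner. An offline agent is \emph{free} until it is matched. Let $nX_{t,j}$ be the number of free agents of class $j$ before round $t$, and write $b=X_0$, so that $\|b\|\le1$.

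\subsection{Compatibility}
Fix $a\in[1,n]$ and rates $w_{ij}\in[0,a]$. Given the types, all edges are independent, and
\[
\P(\text{an agent of type $i$ and an agent of class $j$ are compatible})=1-e^{-w_{ij}/n}.
\]
This is a reparametrization of the usual sparse block model. Let $\NN_t$ be the set of classes in which the arrival of round $t$ has a free neighbor. We study two protocols.
\begin{itemize}
\item In the \emph{ex-post protocol}, as in \citet{bcss}, the planner sees the type and all edges of the arrival. It may then match the arrival to a free neighbor.
\item In the \emph{ex-ante protocol}, which follows the bandit setting of \citet{ccp}, the planner sees the type and names a class $j$. The arrival is matched in that class if $j\in\NN_t$. The planner learns only whether this happened.
\end{itemize}
An unmatched arrival is lost. Put $\xi_t=e_j$ if round $t$ produces a match in class $j$, and $\xi_t=0$ if it produces none. Then $X_{t+1}=X_t-\xi_t/n$. We denote by $\FF_t$ the $\sigma$-field generated by the types, edges, and random choices of the first $t$ rounds.

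\subsection{Goal}
In either protocol, let $\mathrm{OPT}$ be the largest expected number of matches of a policy that knows $(\nu,w)$. The \emph{regret} of an algorithm is
\[
\mathrm{Reg}=\mathrm{OPT}-\E\sum_{t=0}^{n-1}\|\xi_t\|.
\]
An upper bound on this quantity also bounds the regret against any particular informed policy, such as Balance. A learning algorithm knows $n,K,M,a$ and the class sizes, but not $(\nu,w)$. The minimax regrets $\RR_n^{\rm post}$ and $\RR_n^{\rm ante}$ are the infimum over learning algorithms of the largest regret over all class sizes and all $(\nu,w)$.

\subsection{Priority Rules}
For $x\in\R_+^K$ and $S\subseteq[K]$, define
\[
F_S(x)=\sum_{i=1}^M\nu_i\Big(1-e^{-\sum_{j\in S}w_{ij}x_j}\Big),
\qquad
\PP(x)=\{u\ge0:\ u(S)\le F_S(x)\text{ for all }S\}.
\]
Thus $F_S(X_t)$ is the conditional probability that $\NN_t$ meets $S$. A \emph{priority list} $\ell=(j_1,\ldots,j_r)$ is a possibly empty sequence of distinct classes. Following $\ell$ means matching in the first listed class that belongs to $\NN_t$. Define $u^\ell(x)$ to be zero outside the list, and
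\begin{equation}
\label{eq:flow}
u^\ell_{j_k}(x)=\sum_{i=1}^M\nu_i\,e^{-\sum_{l<k}w_{ij_l}x_{j_l}}\big(1-e^{-w_{ij_k}x_{j_k}}\big).
\end{equation}
These are the block-model analogues of the matching probabilities in \citet[Proposition~1]{daihe}. For $\mu\in[0,1]^K$, also define
\begin{equation}
\label{eq:H}
H(x,\mu)=\int_0^1F_{\{j:\,\mu_j>y\}}(x)\,dy .
\end{equation}
Both $F_S$ and $H$ are concave and nondecreasing in $x$.

\begin{proposition}
\label{prop:flow}
The set $\PP(x)$ is the convex hull of the vectors $u^\ell(x)$, and $\max_{u\in\PP(x)}\ip\mu u=H(x,\mu)$. In the ex-post protocol, every policy satisfies $\E[\xi_t\mid\FF_t]\in\PP(X_t)$, and following $\ell$ gives $\E[\xi_t\mid\FF_t]=u^\ell(X_t)$. For every $\FF_t$-measurable $\mu\in[0,1]^K$,
\[
\E\Big[\max_{j\in\NN_t}\mu_j\ \Big|\ \FF_t\Big]=H(X_t,\mu),
\]
where the maximum over the empty set is zero.
\end{proposition}

\section{Main Results}
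\label{sec:main}
We first treat the ex-post protocol, with known and then with unknown parameters. We then compare it with the ex-ante protocol. In running times, arithmetic operations, exponentials, and logarithms have unit cost.

\subsection{Analysis of the Index Algorithm}
On the time scale $s=t/n$, Proposition~\ref{prop:flow} leads to the controlled ODE
\begin{equation}
\label{eq:ode}
\dot x(s)=-u(s),\qquad u(s)\in\PP(x(s)),\qquad 0\le s\le1 .
\end{equation}
The algorithms use its Euler scheme with step $1/n$. For $x\ge0$, let $V_n(x)=0$ and
\begin{equation}
\label{eq:V}
V_t(x)=\max\Big\{\frac1n\sum_{k=t}^{n-1}\|u_k\|:\ x_t=x,\ \ x_{k+1}=x_k-\frac{u_k}n,\ \ u_k\in\PP(x_k)\Big\}.
\end{equation}
The states remain nonnegative, because $u\in\PP(x)$ implies $u\le ax\le nx$.

\begin{theorem}
\label{thm:value}
Each $V_t$ is concave and differentiable on $\R_+^K$, with $\nabla V_t\in[0,1]^K$. For all $x,y\ge0$,
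\begin{equation}
\label{eq:sandwich}
0\le V_t(x)+\ip{\nabla V_t(x)}{y-x}-V_t(y)\le a^2\|y-x\|^2 .
\end{equation}
The value $V_t(x)$ and the coordinates of $\nabla V_t(x)$ can be computed to accuracy $\zeta$ in time polynomial in $n,K,M$ and $1/\zeta$.
\end{theorem}

The two inequalities in Eq.~\eqref{eq:sandwich} come from two descriptions of the same control. In terms of the flows $u_k$, the problem is a convex program, which gives the left inequality. In terms of mixtures of priority lists, it is a maximum of smooth functions of $x$, which gives the right one.

We call $\mu_t(x)=\one-\nabla V_{t+1}(x)$ the \emph{index vector}. Its $j$th coordinate is the gain from a match in class $j$, less the future value of the agent consumed. A large index marks a hard-to-match class.

\begin{algorithm}[ht]
\caption{Index Algorithm for the model $(\nu,w)$}
\begin{algorithmic}[1]
\For{$t=0,\ldots,n-1$}
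\State compute every coordinate of $\mu_t(X_t)$ to accuracy $1/(2n)$.
\If{$\NN_t\ne\emptyset$}
\State match the arrival in a class of $\NN_t$ with the largest computed index.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Evaluation of the Index Algorithm}
\begin{theorem}
\label{thm:known}
In the ex-post protocol, $\mathrm{OPT}\le nV_0(b)$, and the Index Algorithm makes at least $nV_0(b)-a^2-1$ matches in expectation. Its regret is therefore at most $a^2+1$. Its running time is polynomial in $n,K$ and $M$.
\end{theorem}

The regret bound does not involve $K$ or $M$. It applies even when every offline agent forms its own class.

\subsection{Analysis of the Plug-in Algorithm}
We next bound the effect of using a wrong model $(\hat\nu,\hat w)$ with rates in $[0,a]$. Quantities computed from that model carry a hat. We measure its error by
\begin{equation}
\label{eq:eps}
\varepsilon=\max_{S\subseteq[K]}\ \max_{0\le x\le2b}|\hat F_S(x)-F_S(x)| .
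\end{equation}

\begin{proposition}
\label{prop:stable}
For every $t$ and $0\le x\le2b$, we have $|\hat V_t(x)-V_t(x)|\le\varepsilon$. For every $t<n$ and $0\le x\le b$,
\[
\sum_{j=1}^Kb_j\,|\hat\mu_{t,j}(x)-\mu_{t,j}(x)|\le6a\sqrt\varepsilon .
\]
\end{proposition}

The \emph{empirical model} of the first $t\ge1$ arrivals is defined as follows. Let $\hat\nu_i$ be the frequency of type $i$. Let $\hat p_{ij}$ be the observed frequency of edges between type $i$ and class $j$, counting both free and matched offline agents, or zero if there are no such pairs. Set $\hat w_{ij}=\min\{a,-n\log(1-\hat p_{ij})\}$. For $t=0$, take any model.

\begin{algorithm}[ht]
\caption{Plug-in Algorithm}
\begin{algorithmic}[1]
\State set $m=\min\{n,\lceil(KM)^{1/5}n^{4/5}\rceil\}$.
\For{$t=0,\ldots,n-1$}
\State form the empirical model of the first $\min\{t,m\}$ arrivals.
\State play round $t$ of the Index Algorithm for that model.
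\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Evaluation of the Plug-in Algorithm}
\begin{theorem}
\label{thm:post}
Consider the ex-post protocol.
\begin{itemize}
\item The Plug-in Algorithm runs in time polynomial in $n,K,M$. Its regret is at most $C_a(KM)^{2/5}n^{3/5}$, where $C_a$ depends only on $a$.
\item There is an absolute constant $c>0$ such that $\RR_n^{\rm post}\ge cn^{3/5}$ whenever $K\ge5$, $M\ge4$, $a\ge12$, and $n$ is sufficiently large.
\end{itemize}
Hence $\RR_n^{\rm post}=\Theta(n^{3/5})$ for all fixed $K\ge5$, $M\ge4$ and $a\ge12$.
\end{theorem}

The exponent arises as follows. After $t$ rounds the model error is of order $t^{-1/2}$, so the index error is of order at most $t^{-1/4}$. The first $m$ rounds then cost $O(m^{3/4})$. Keeping the $m$th estimate for all later rounds costs $O(n/\sqrt m)$. The two terms balance at $m=n^{4/5}$.

\subsection{Comparison of the Ex-Post and Ex-Ante Protocols}
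In the ex-ante protocol, the drift of a class is a product of a choice probability and a success probability. The feasible trajectories need not form a convex set, and distant plans can be optimal while their mixtures are not. Choosing between such plans can be expensive from the first round onward.

\begin{theorem}
\label{thm:ante}
Fix $K,M,a$ and consider the ex-ante protocol.
\begin{itemize}
\item There is a learning algorithm with regret $O(n^{2/3})$ and running time $n^{O(K)}$.
\item There are absolute constants $a_0,c>0$ such that $\RR_n^{\rm ante}\ge cn^{2/3}$ whenever $K,M\ge2$, $a\ge a_0$, and $n$ is sufficiently large. This remains true if all edges of each arrival are revealed after the class is named.
\end{itemize}
\end{theorem}

The last sentence shows that the timing of the decision is enough to raise the exponent from $3/5$ to $2/3$. Restricting the feedback to one bit does not raise it further.

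\section{Examples}
\label{sec:examples}
This section describes the networks that give the lower bounds. Their properties are established analytically in the Appendix.

\subsection{A Network with Sensitive Indices}
\label{sec:ex1}
The continuous counterpart of the index vector solves the adjoint equation of Eq.~\eqref{eq:ode},
\begin{equation}
\label{eq:adjoint}
\dot\mu(s)=\nabla_xH(x(s),\mu(s)),\qquad\mu(1)=\one .
\end{equation}
Given a schedule of lists $\ell(s)$ and an initial state, let $x$ solve $\dot x=-u^{\ell(s)}(x)$, and let $\mu$ solve Eq.~\eqref{eq:adjoint}. We call the schedule \emph{consistent} if
\[
\ip{\mu(s)}{u^{\ell(s)}(x(s))}=H(x(s),\mu(s))\quad\text{for all }s\in[0,1].
\]
This holds if, for each type, the classes compatible with that type all appear in $\ell(s)$ in nonincreasing order of $\mu(s)$.

Consider four equally likely types and five classes. The rates are $w_{ij}=4r_{ij}$, where $r$ and the initial state are as follows.
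\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $B$ & $B'$ & $A$ & $A'$ & $E$\\
\midrule
type 1 & $1+\delta$ & $1-\delta+4\delta^2$ & $3$ & $0$ & $0$\\
type 2 & $1-\delta$ & $1+\delta+4\delta^2$ & $0$ & $3$ & $0$\\
type 3 & $0$ & $0$ & $1$ & $0$ & $\theta$\\
type 4 & $0$ & $0$ & $0$ & $1$ & $\theta$\\
\midrule
$4x(0)$ & $1$ & $1$ & $\eta$ & $\eta$ & $\eta$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}
\label{prop:ex1}
There are absolute constants $\eta,\kappa,c,\delta_0\in(0,1/2]$ with the following property. For every $\delta\in(0,\delta_0]$ there is $\theta\in[1/2,2]$ such that the schedule
\[
\ell(s)=\begin{cases}(B,B',A',E,A),&s<\kappa\delta,\\(B,B',E,A',A),&s\ge\kappa\delta,\end{cases}
\]
is consistent and satisfies
\[
\mu_{A'}(s)-\mu_E(s)\ge c\delta\quad\text{and}\quad\mu_E(s)-\mu_A(s)\ge c\delta
\qquad\text{for }0\le s\le\kappa\delta/2 .
\]
\end{proposition}

The term $4\delta^2$ makes $B'$ slightly easier to match than $B$, which is enough to give $B$ priority throughout. The pools of $B$ and $B'$ then separate by a constant. As a result, type 1 misses both of them more often than type 2 does, by order $\delta$. This separates the indices of $A$ and $A'$ by order $\delta$, and $\theta$ places the index of $E$ between them. Moving the term $4\delta^2$ from $B'$ to $B$ exchanges the roles of $A$ and $A'$. Thus a change of order $\delta^2$ in the rates reverses decisions that are each worth order $\delta$.

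\subsection{A Network with Two Competing Plans}
\label{sec:ex2}
For the ex-ante protocol, take two classes with $x_1(0)=x_2(0)=1/2$. A \emph{strong} type has probability $1/10$ and rate $a_0$ to both classes. A \emph{weak} type has probability $9/10$ and rates $w_1=\omega(1+\delta)$ and $w_2=\omega(1-\delta)$. A control consists of the probabilities $y_j(s)$ and $z_j(s)$ of naming class $j$ for the strong and weak types, with $y_1+y_2=z_1+z_2=1$. The ODE and its value are
\begin{equation}
\label{eq:anteode}
\dot x_j=-\tfrac1{10}y_j(1-e^{-a_0x_j})-\tfrac9{10}z_j(1-e^{-w_jx_j}),
\qquad J(y,z)=1-x_1(1)-x_2(1).
\end{equation}

\begin{proposition}
\label{prop:ex2}
There are absolute constants $\omega\in(0,1/100]$, $a_0\ge1$ and $c>0$ with the following property. Let $0<\sigma\le\delta\le\omega$. For every control $(y,z)$, at least one of the following controls has value at least $J(y,z)+c\int_0^\sigma y_1(s)\,ds$:
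\begin{enumerate}
\item[(i)] the constant control $y_2=z_1=1$;
\item[(ii)] the control $(y,z)$ with $y_1$ set to zero on $[0,\sigma)$;
\item[(iii)] the control $(y,z)$ with the two classes exchanged.
\end{enumerate}
\end{proposition}

Strong arrivals almost always succeed, while weak arrivals benefit from a full pool. The planner should therefore reserve one class for the weak type. It has to place strong arrivals before it can tell which class to reserve.

\section{Related Works}
\label{sec:related}
We review the closest results and the sources of our tools.

\paragraph{Matching in Random Graphs}
ODEs have been used to evaluate greedy online matching in Erd\H os--R\'enyi graphs \citep{mj} and in the configuration model \citep{nsp}. \citet{daihe} use them for a heterogeneous version of the market of \citet{alo}. When the edge probabilities have rank one, \citet{aci} prove that a fixed priority by expected degree is optimal. The two papers closest to ours are \citet{bcss} and \citet{ccp}, which analyze particular rules in the block model. We optimize over all rules and determine the cost of learning the best one.

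\paragraph{Online Stochastic Matching}
The known i.i.d.\ model of \citet{fmmm} allows an arbitrary distribution of neighborhoods. \citet{dfm} recently determined its optimal competitive ratio against the offline optimum under Poisson arrivals. \citet{ty} show that approximating the best \emph{online} policy in this model is APX-hard. Theorem~\ref{thm:known} shows that this difficulty disappears when edges are conditionally independent and have probabilities $O(1/n)$.

\paragraph{Fluid Control}
General mean-field results give asymptotically optimal policies through a Hamilton--Jacobi--Bellman equation \citep{ggl}, but solving that equation on a grid takes time exponential in the dimension. \citet{gast} uses smoothness to prove that mean-field expectations are accurate to order $1/n$. We rely on three classical ideas: the polymatroid theorems of \citet{edmonds}, the smoothness of functions that are both concave and semiconvex \citep{cs}, and Arrow's sufficient condition for optimal control \citep{ss}.

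\paragraph{Learning to Allocate}
For online allocation with i.i.d.\ requests and budgets proportional to the horizon, dual methods achieve regret $O(\sqrt n)$ \citep{blm}. In our problem, consuming a class also makes it harder to reach, and Theorem~\ref{thm:post} shows that this rate is no longer attainable. Charging each round for its loss relative to a benchmark value is in the spirit of \citet{vb}. The upper bound in Theorem~\ref{thm:ante} combines explore-then-commit with a simulation argument as in \citet{ks}. Both lower bounds use Le Cam's two-point method \citep{tsybakov}.

\section{Conclusion and Discussion}
\label{sec:conclusion}
Treating priority as the control of a pool-size ODE gives an efficient policy for the sparse block model that is optimal up to a constant number of matches. ODE models also identify the minimax cost of learning: $\Theta(n^{3/5})$ when the planner chooses after seeing the edges, and $\Theta(n^{2/3})$ when it chooses before.

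Three questions remain. First, our bounds are tight in $n$, but we have not determined the best dependence on $K$, $M$ and $a$. Second, the hard instances depend on $n$, so a fixed network may admit smaller regret. Third, our ex-ante algorithm uses a dynamic program, and we do not know whether its regret can be achieved in time polynomial in $K$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:flow}}
We use the following classical facts.

\begin{lemma}[\citealp{edmonds}]
\label{lem:edmonds}
Let $f$ be a nondecreasing submodular function on the subsets of $[K]$, with $f(\emptyset)=0$. Let $P=\{u\ge0:u(S)\le f(S)\text{ for all }S\}$. Associate with each list $(j_1,\ldots,j_r)$ the vector whose coordinate $j_k$ is $f(\{j_1,\ldots,j_k\})-f(\{j_1,\ldots,j_{k-1}\})$ and whose other coordinates are zero. Then $P$ is the convex hull of these vectors. For $\mu\ge0$, a list of all elements in nonincreasing order of $\mu$ maximizes $\ip\mu u$ over $P$. For every $u\ge0$,
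\[
\max\{\|v\|:v\in P,\ v\le u\}=\min_S\{f(S)+u([K]\setminus S)\}.
\]
\end{lemma}

\begin{proof}[Proof of the proposition]
The map $S\mapsto F_S(x)$ is an average of increasing concave functions of nonnegative additive set functions. It is therefore nondecreasing and submodular. Its increments along a list are given by Eq.~\eqref{eq:flow}. For a list sorted by $\mu$, we have $u^\ell(\{j:\mu_j>y\})=F_{\{j:\mu_j>y\}}$ for every $y$, and integration gives $\ip\mu{u^\ell}=H$. Lemma~\ref{lem:edmonds} now gives the first sentence.

The arrival of round $t$ is independent of $\FF_t$, so $\P(\NN_t\cap S\ne\emptyset\mid\FF_t)=F_S(X_t)$. A match in $S$ requires this event, which proves that $\E[\xi_t\mid\FF_t]\in\PP(X_t)$. Following $\ell$ produces a match in a prefix of $\ell$ exactly when $\NN_t$ meets that prefix, so its conditional mean is $u^\ell(X_t)$. Finally, $\max_{j\in\NN_t}\mu_j>y\ge0$ exactly when $\NN_t$ meets $\{j:\mu_j>y\}$. Integrating over $y$ proves the last claim.
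\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}
\begin{proof}
We prove concavity, then smoothness for a fixed schedule, then Eq.~\eqref{eq:sandwich}, and finally the computational claim.

\paragraph{Part 1: Concavity.}
The constraints $u_k(S)\le F_S(x_k)$ are convex because $F_S$ is concave. The other constraints and the objective in Eq.~\eqref{eq:V} are linear. A convex combination of feasible trajectories from $x$ and $y$ is thus feasible from the same combination of $x$ and $y$. Hence $V_t$ is concave.

\paragraph{Part 2: Smoothness for a fixed schedule.}
Let $\pi=(\pi_t,\ldots,\pi_{n-1})$ be a sequence of distributions on lists, and define
\[
\Phi_k(x)=x-\frac1n\sum_\ell\pi_k(\ell)u^\ell(x),\qquad
J^\pi(x)=\ip\one{x-\Phi_{n-1}\circ\cdots\circ\Phi_t(x)} .
\]
By Proposition~\ref{prop:flow}, $V_t=\max_\pi J^\pi$. The maximum is attained by compactness.

From Eq.~\eqref{eq:flow}, we have $0\le\partial_ju^\ell_j\le a$ and $\partial_ju^\ell_{j'}\le0$ for $j'\ne j$. Also, $\sum_{j'}u^\ell_{j'}$ equals some $F_S$, which is nondecreasing. Since $a\le n$, the Jacobian $\Phi_k'$ has nonnegative entries and column sums at most one. It follows that $\Phi_k$ is nonexpansive in $\ell_1$ and that $\nabla J^\pi\in[0,1]^K$. In particular, $V_t$ is $1$-Lipschitz. The same signs show that $u^\ell$ is $2a$-Lipschitz.

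For the second derivatives, fix a type $i$ and a list, and put $G_k=\exp(-\sum_{l\le k}w_{ij_l}x_{j_l})$. This type contributes $\nu_i(G_{k-1}-G_k)$ to $u^\ell_{j_k}$. As $k$ increases, $\partial_j\partial_{j'}G_k$ is zero until both $j$ and $j'$ have appeared. From then on it equals $w_{ij}w_{ij'}G_k$, which is nonincreasing in $k$ and lies in $[0,a^2]$. The total variation of this sequence is at most $2a^2$. Hence $\|\partial_j\partial_{j'}u^\ell\|\le2a^2$, and in the $\ell_1$ operator norm,
\[
\|\Phi_k'(x)-\Phi_k'(y)\|\le\frac{2a^2}n\|x-y\| .
\]
The Jacobian of $\Phi_{n-1}\circ\cdots\circ\Phi_t$ is a product of at most $n$ matrices of norm at most one. The trajectories from $x$ and $y$ stay within distance $\|x-y\|$. Replacing the factors one at a time gives
\begin{equation}
\label{eq:gradlip}
\|\nabla J^\pi(x)-\nabla J^\pi(y)\|_\infty\le2a^2\|x-y\| .
\end{equation}

\paragraph{Part 3: The two-sided bound.}
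Let $x$ have positive coordinates, let $\pi$ be optimal at $x$, and put $\lambda=\nabla J^\pi(x)$. By Eq.~\eqref{eq:gradlip}, for all $y\ge0$,
\[
V_t(y)\ge J^\pi(y)\ge V_t(x)+\ip\lambda{y-x}-a^2\|y-x\|^2 .
\]
By concavity, $V_t$ has a supergradient $\lambda'$ at $x$. Then $\ip{\lambda'-\lambda}v\ge-a^2\|v\|^2$ for all small $v$, which forces $\lambda'=\lambda$. This proves Eq.~\eqref{eq:sandwich} with $\lambda$ in place of the gradient.

For a boundary point $x$, take interior points tending to $x$ along which $\lambda\in[0,1]^K$ converges. Both inequalities pass to the limit. They imply that $V_t$ is differentiable at $x$ relative to $\R_+^K$, with gradient $\lambda$.

\paragraph{Part 4: Computation.}
Let $U$ be the set of sequences $u_t,\ldots,u_{n-1}\in[0,1]^K$ with $\sum_ku_k\le nx$. Put $x_k=x-\frac1n\sum_{t\le l<k}u_l$. We claim that
\begin{equation}
\label{eq:penalty}
V_t(x)=\max_{u\in U}\Psi(u),\qquad
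\Psi(u)=\frac1n\sum_{k=t}^{n-1}\min_S\big\{F_S(x_k)+u_k([K]\setminus S)\big\}.
\end{equation}
A feasible sequence in Eq.~\eqref{eq:V} belongs to $U$, and by Lemma~\ref{lem:edmonds} its objective value is $\Psi(u)$. Conversely, let $u\in U$. The lemma gives $v_k\in\PP(x_k)$ with $v_k\le u_k$ and $\|v_k\|$ equal to the $k$th minimum. The trajectory driven by $v$ dominates $x_k$, and $\PP$ is increasing. So $v$ is feasible in Eq.~\eqref{eq:V} and has value $\Psi(u)$. This proves the claim.

The function $\Psi$ is concave. Each inner minimum is a submodular minimization, which takes a number of operations and evaluations polynomial in $K$ \citep{schrijver}. The minimizing sets give a supergradient whose coordinates are at most $(1+a)/n\le2$ in absolute value. The set $U$ has Euclidean diameter at most $\sqrt{nK}$. It is a product over classes of capped simplices, so projection onto it reduces to sorting. The projected supergradient method therefore reaches accuracy $\zeta$ in $O((nK/\zeta)^2)$ iterations \citep[Section~3.2]{nesterov}.

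By Eq.~\eqref{eq:sandwich}, the quotient $[V_t(x+he_j)-V_t(x)]/h$ is within $a^2h$ of $\partial_jV_t(x)$. To obtain the gradient, take $h=\zeta/(2a^2)$ and compute the two values to accuracy $h\zeta/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:known}}
\begin{proof}
For any policy, define
\[
D_t=nV_t(X_t)-\|\xi_t\|-nV_{t+1}(X_{t+1}),
\qquad\text{so that}\qquad
\sum_tD_t=nV_0(b)-\sum_t\|\xi_t\| .
\]
Eq.~\eqref{eq:V} gives the recursion $nV_t(x)=\max_{u\in\PP(x)}\{\|u\|+nV_{t+1}(x-u/n)\}$. Since $\E[\xi_t\mid\FF_t]\in\PP(X_t)$ and $V_{t+1}$ is concave, Jensen's inequality gives $\E D_t\ge0$. Hence $\mathrm{OPT}\le nV_0(b)$.

Write $\mu=\mu_t(X_t)$. The two inequalities in Eq.~\eqref{eq:sandwich}, together with Proposition~\ref{prop:flow}, give
\begin{align*}
nV_t(X_t)&\le nV_{t+1}(X_t)+H(X_t,\mu),\\
\|\xi_t\|+nV_{t+1}(X_{t+1})&\ge nV_{t+1}(X_t)+\ip\mu{\xi_t}-a^2/n .
\end{align*}
On every sample path, therefore,
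\begin{equation}
\label{eq:step}
D_t\le H(X_t,\mu)-\ip\mu{\xi_t}+a^2/n .
\end{equation}
The Index Algorithm satisfies $\ip\mu{\xi_t}\ge\max_{j\in\NN_t}\mu_j-1/n$. By Proposition~\ref{prop:flow}, $\E D_t\le(a^2+1)/n$. Summing over $t$ proves the guarantee. The running time follows from Theorem~\ref{thm:value}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stable}}
\begin{proof}
In Eq.~\eqref{eq:penalty}, the set $U$ does not depend on the model, and $0\le x_k\le x\le2b$. Thus $|\hat\Psi-\Psi|\le\varepsilon$ on $U$, which proves the first claim.

For the second, let $\lambda=\nabla V_{t+1}(x)$ and $\hat\lambda=\nabla\hat V_{t+1}(x)$. Put $v_j=b_j$ if $\lambda_j>\hat\lambda_j$, and $v_j=0$ otherwise. For $h\in(0,1]$ we have $x+hv\le2b$ and $\|v\|\le1$. Applying Eq.~\eqref{eq:sandwich} to both models,
\begin{align*}
h\ip\lambda v&\le V_{t+1}(x+hv)-V_{t+1}(x)+a^2h^2\\
&\le\hat V_{t+1}(x+hv)-\hat V_{t+1}(x)+2\varepsilon+a^2h^2
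\le h\ip{\hat\lambda}v+2\varepsilon+a^2h^2 .
\end{align*}
Take $h=\sqrt\varepsilon/a\le1$, or let $h\to0$ if $\varepsilon=0$. This gives $\sum_jb_j(\lambda_j-\hat\lambda_j)_+\le3a\sqrt\varepsilon$. Exchanging the models and adding the two bounds completes the proof.
\end{proof}

\subsection{Two Auxiliary Lemmas}
Both lower bounds use the following standard estimates. The first is a version of the fluid approximation of \citet{kurtz}.

\begin{lemma}
\label{lem:fluid}
Let $\phi_t:\R_+^K\to\R_+^K$ be $\FF_t$-measurable, $2a$-Lipschitz maps with $\|\phi_t(x)\|\le1$ and $\phi_t(x)\le ax$. Suppose that $\E[\xi_t\mid\FF_t]=\phi_t(X_t)$. Let $x$ solve $\dot x(s)=-\phi_{\lfloor ns\rfloor}(x(s))$, with $x(0)\ge0$ and $\|x(0)-b\|\le K/n$. Then
\[
\E\|X_n-x(1)\|=O(n^{-1/2}),
\]
with a constant depending only on $a$ and $K$.
\end{lemma}

\begin{proof}
The process $Z_t=\frac1n\sum_{k<t}(\xi_k-\phi_k(X_k))$ is a martingale. Doob's inequality in each coordinate gives $\E\max_t\|Z_t\|\le2K/\sqrt n$. The path $x$ moves by at most $1/n$ in one round. Hence $d_t=\|X_t-x(t/n)\|$ satisfies
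\[
d_t\le\frac{K+2a}n+\max_k\|Z_k\|+\frac{2a}n\sum_{k<t}d_k .
\]
The discrete Gr\"onwall inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:tv}
Consider two instances with the same class sizes and the same $\nu$. Suppose that their rates differ by at most $\beta$, and only in entries that are at least $w_0>0$ in both. For any algorithm, the two laws on $\FF_m$ have total variation distance at most $\beta\sqrt{3m/w_0}$.
\end{lemma}

\begin{proof}
If two corresponding edge probabilities $p,p'$ differ, then $|p-p'|\le\beta/n$, $p'\ge w_0/(2n)$, and $1-p'\ge1/e$. Their Kullback--Leibler divergence is at most $(p-p')^2/[p'(1-p')]\le6\beta^2/(w_0n)$. The first $m$ arrivals involve at most $mn$ pairs. The types and the planner's random bits have the same law in both instances. The total divergence is thus at most $6m\beta^2/w_0$, and Pinsker's inequality applies.
\end{proof}

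\subsection{Proof of Theorem \ref{thm:post}}

\subsubsection{Upper bound}
\begin{proof}
The running time follows from Theorem~\ref{thm:value}. Since the regret is at most $n$, we may assume $KM\le n$.

\paragraph{Part 1: Estimation error.}
Let $\varepsilon_t$ be the error in Eq.~\eqref{eq:eps} of the empirical model of $t$ arrivals. We have $\varepsilon_0\le1$. For $t\ge1$,
\[
\varepsilon_t\le\|\hat\nu-\nu\|+2\sum_i\hat\nu_i\sum_jb_j|\hat w_{ij}-w_{ij}| .
\]
Given the types, $\hat p_{ij}$ averages $t\hat\nu_i\,nb_j$ independent Bernoulli variables of mean at most $a/n$. The map $p\mapsto\min\{a,-n\log(1-p)\}$ is $en$-Lipschitz. So the conditional mean of $\hat\nu_ib_j|\hat w_{ij}-w_{ij}|$ is at most $e\sqrt{a\hat\nu_ib_j/t}$. Also, $\E\|\hat\nu-\nu\|\le\sqrt{M/t}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:est}
\E\varepsilon_t\le7\sqrt{aKM/t}.
\end{equation}

\paragraph{Part 2: The first $m$ rounds.}
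Let $t<m$, and let $\mu$ and $\hat\mu$ be the true and estimated index vectors at $X_t$. The chosen class maximizes $\hat\mu$ over $\NN_t$ up to $1/n$. Hence
\[
\max_{j\in\NN_t}\mu_j-\ip\mu{\xi_t}\le\sum_{j\in\NN_t}|\hat\mu_j-\mu_j|+\frac1n .
\]
We have $\P(j\in\NN_t\mid\FF_t)\le ab_j$. Eq.~\eqref{eq:step} and Propositions~\ref{prop:flow} and~\ref{prop:stable} now give
\[
\E[D_t\mid\FF_t]\le6a^2\sqrt{\varepsilon_t}+(a^2+1)/n .
\]

\paragraph{Part 3: The remaining rounds.}
From round $m$ on, the estimated model is fixed. Define $\hat D_t$ as $D_t$, with $\hat V$ in place of $V$. By telescoping and Proposition~\ref{prop:stable},
\[
\sum_{t\ge m}D_t-\sum_{t\ge m}\hat D_t=nV_m(X_m)-n\hat V_m(X_m)\le n\varepsilon_m .
\]
Eq.~\eqref{eq:step} holds on every path and for every model. We apply it to the estimated model and take expectations under the true one. With Eq.~\eqref{eq:H}, this gives
\[
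\E[\hat D_t\mid\FF_t]\le\hat H(X_t,\hat\mu)-H(X_t,\hat\mu)+\frac{a^2+1}n\le\varepsilon_m+\frac{a^2+1}n .
\]
Since $\mathrm{Reg}\le\sum_t\E D_t$, we conclude from Eq.~\eqref{eq:est} that
\begin{align*}
\mathrm{Reg}&\le a^2+1+6a^2\sum_{t<m}\sqrt{\E\varepsilon_t}+2n\,\E\varepsilon_m\\
&\le C_a'\Big[(KM)^{1/4}m^{3/4}+n\sqrt{KM/m}\Big].
\end{align*}
For the chosen $m$, both terms in the bracket are $O((KM)^{2/5}n^{3/5})$.
\end{proof}

\subsubsection{Lower bound}
We first record the explicit form of Eq.~\eqref{eq:adjoint}. Differentiating Eq.~\eqref{eq:H} gives
\begin{equation}
\label{eq:adjexplicit}
\dot\mu_j=\sum_i\nu_iw_{ij}f_i(\mu_j),\qquad
f_i(q)=\int_0^q\exp\Big(-\sum_{k:\,\mu_k>y}w_{ik}x_k\Big)dy .
\end{equation}
Equivalently, $f_i(q)=\E(q-Y_i)_+$. Here $Y_i$ is the maximum of $0$ and the values $\mu_k$ over a random set that contains each $k$ independently with probability $1-e^{-w_{ik}x_k}$. The right side of Eq.~\eqref{eq:adjexplicit} is thus Lipschitz in $(x,\mu,w)$ on bounded sets, and it lies between $0$ and $\mu_j\sum_i\nu_iw_{ij}$. The adjoint equation therefore has a unique solution. This solution takes values in $[e^{-a},1]^K$ and has a Lipschitz derivative.

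\begin{proof}
Use the network of Proposition~\ref{prop:ex1}, with $N_j=\lfloor nx_j(0)\rfloor$. Its rates are at most $12$. Any additional classes are empty, and any additional types have probability zero. All implicit constants below are absolute.

\paragraph{Part 1: Regret in terms of wrong choices.}
Let $(x,\mu)$ be the solution in Proposition~\ref{prop:ex1}, and let $J=\|x(0)\|-\|x(1)\|$. In this part, write $x^t=x(t/n)$, $\mu^t=\mu(t/n)$ and $g^t=\nabla_xH(x^t,\mu^t)$. For any policy, define
\[
\Delta_t=\max_{j\in\NN_t}\mu^t_j-\ip{\mu^t}{\xi_t}\ge0 .
\]
We have $\xi_t=n(X_t-X_{t+1})$, $\mu^n=\one$, and $n(\mu^{t+1}-\mu^t)=g^t+O(1/n)$. Summation by parts gives
\[
\sum_t\ip{\one-\mu^t}{\xi_t}=n\ip{\one-\mu^0}{x^0}-\sum_t\ip{g^t}{X_t}+O(1).
\]
By Proposition~\ref{prop:flow}, $\E\ip{\mu^t}{\xi_t}=\E H(X_t,\mu^t)-\E\Delta_t$. By concavity of $H$ in its first argument,
\[
H(X_t,\mu^t)-\ip{g^t}{X_t}\le H(x^t,\mu^t)-\ip{g^t}{x^t}.
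\]
The function $s\mapsto H(x,\mu)-\ip{\dot\mu}x$ is Lipschitz, and by consistency it equals $-\frac d{ds}\ip\mu x$ almost everywhere. So the right side above sums over $t$ to $n\ip{\mu^0}{x^0}-n\|x(1)\|+O(1)$. Combining these facts,
\[
\E\sum_t\|\xi_t\|\le nJ-\sum_t\E\Delta_t+O(1).
\]
The policy that follows $\ell(t/n)$ in round $t$ makes $nJ-O(\sqrt n)$ matches in expectation. This follows from Lemma~\ref{lem:fluid}, since rounding the switching time changes $x(1)$ by $O(1/n)$. Hence every policy satisfies
\begin{equation}
\label{eq:wrong}
\mathrm{Reg}\ge\sum_t\E\Delta_t-O(\sqrt n).
\end{equation}

\paragraph{Part 2: Two indistinguishable networks.}
Form a second network by exchanging $A$ with $A'$, $B$ with $B'$, type 1 with type 2, and type 3 with type 4. The only change in the table is that the term $4\delta^2$ moves from column $B'$ to column $B$. Eq.~\eqref{eq:wrong} holds in the second network with the indices exchanged accordingly. Fix a learning algorithm. Let $\P$ and $\widetilde\P$ be its laws in the two networks, and let $\mathrm{Reg}$ and $\widetilde{\mathrm{Reg}}$ be its regrets.

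Set
\[
p_0=\tfrac14(1-e^{-\eta/2})(1-e^{-\eta/4}),\qquad
\delta=(p_0/32)^{2/5}n^{-1/5},\qquad
m=\lfloor\kappa\delta n/2\rfloor .
\]
For large $n$, Lemma~\ref{lem:tv} applies with $\beta=16\delta^2$ and $w_0=3$. The two laws on $\FF_m$ are then within $16\sqrt{\delta^5n}=p_0/2$ in total variation.

For $t<m$, let $G_t$ be the event that the arrival has type 3 and $\NN_t=\{A,E\}$. For large $n$, both $X_{t,A}$ and $X_{t,E}$ are at least $\eta/4-1/n-\delta\ge\eta/8$. Hence $\P(G_t)\ge p_0$. Let $G_t^E\subseteq G_t$ be the event that, in addition, the algorithm matches in class $E$.

By Proposition~\ref{prop:ex1}, the first network has $\Delta_t\ge c\delta$ on $G_t\setminus G_t^E$, and the second has $\Delta_t\ge c\delta$ on $G_t^E$. Moreover,
\[
\P(G_t\setminus G_t^E)+\widetilde\P(G_t^E)\ge\P(G_t)-p_0/2\ge p_0/2 .
\]
Eq.~\eqref{eq:wrong} now gives $\mathrm{Reg}+\widetilde{\mathrm{Reg}}\ge c\delta mp_0/2-O(\sqrt n)$. Since $\delta m$ is of order $n^{3/5}$, the lower bound follows.
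\end{proof}

\subsection{Proof of Theorem \ref{thm:ante}}

\subsubsection{Upper bound}
\begin{proof}
Write $q_{ij}(y)=1-e^{-w_{ij}y}$. The optimal number of future matches satisfies $W_n=0$ and
\begin{equation}
\label{eq:dp}
W_t(x)=W_{t+1}(x)+\sum_i\nu_i\max_jq_{ij}(x_j)\big[1+W_{t+1}(x-e_j/n)-W_{t+1}(x)\big],
\end{equation}
where a term with $x_j=0$ is zero. There are at most $(n+1)^K$ states.

We claim that $0\le W_t(x)-W_t(x-e_j/n)\le1$ whenever $x_j\ge1/n$. Fix a type and a named class. Couple the two pools so that they succeed or fail together, except that the larger pool may succeed alone when class $j$ is named. In the first case, the pools still differ by one agent of class $j$. In the second, they become equal and the larger has gained one match. Backward induction bounds the difference of the two action values between $0$ and $1$. Maximizing over the class and averaging over the type preserves these bounds. In particular, the bracket in Eq.~\eqref{eq:dp} lies in $[0,1]$.

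The algorithm names a uniformly random class in each of the first $m=\lceil n^{2/3}\rceil$ rounds. Let $\hat\nu$ be the empirical type distribution. Let $\hat g_{ij}$ be $K/m$ times the number of matches between type $i$ and class $j$. Choose $\hat w_{ij}\in[0,a]$ to minimize $|\hat\nu_i\hat q_{ij}(b_j)-\hat g_{ij}|$. In the remaining rounds, follow the optimal policy of the estimated model.

The quantity $\hat g_{ij}$ is an average of $m$ terms. Each has conditional variance at most $K$ and conditional mean within $am/n$ of $\nu_iq_{ij}(b_j)$. Therefore
\[
\E|\hat g_{ij}-\nu_iq_{ij}(b_j)|\le\sqrt{K/m}+am/n=O(n^{-1/3}),
\]
and also $\E|\hat\nu_i-\nu_i|=O(n^{-1/3})$. The choice of $\hat w_{ij}$ gives
\[
\hat\nu_i|\hat q_{ij}(b_j)-q_{ij}(b_j)|\le2|\hat g_{ij}-\hat\nu_iq_{ij}(b_j)| .
\]
For $0\le y\le b_j$, we have $|\hat q_{ij}(y)-q_{ij}(y)|\le b_j|\hat w_{ij}-w_{ij}|\le e^a|\hat q_{ij}(b_j)-q_{ij}(b_j)|$. It follows that
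\[
\varepsilon'=\sum_{i,j}\max_{0\le y\le b_j}|\hat\nu_i\hat q_{ij}(y)-\nu_iq_{ij}(y)|
\quad\text{satisfies}\quad\E\varepsilon'=O(n^{-1/3}).
\]

Condition on $\FF_m$. The brackets in Eq.~\eqref{eq:dp} for $\hat W$ also lie in $[0,1]$. So for any state and decision rule, the mean of $\|\xi_t\|+\hat W_{t+1}(X_{t+1})$ differs by at most $\varepsilon'$ between the two models. Summing over rounds under the true optimal policy gives $W_m\le\hat W_m+n\varepsilon'$. Summing under the algorithm shows that it makes at least $\hat W_m(X_m)-n\varepsilon'$ further matches in expectation. Finally, the claim above gives $W_0(b)\le m+W_m(b)\le2m+W_m(X_m)$. The regret is thus at most $2m+2n\,\E\varepsilon'=O(n^{2/3})$.
\end{proof}

\subsubsection{Lower bound}
\begin{proof}
Use the network of Proposition~\ref{prop:ex2}, with $N_1=N_2=\lfloor n/2\rfloor$. Put $\delta=n^{-1/3}$, $m=\lfloor n^{2/3}\rfloor$ and $\sigma=m/n$. For large $n$, we have $\sigma\le\delta\le\omega$.

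Fix an algorithm, which may use all of $\FF_t$ in round $t$. For $s\in[t/n,(t+1)/n)$, let $y_j(s)$ and $z_j(s)$ be its probabilities of naming class $j$, given $\FF_t$ and a strong or a weak arrival. By Lemma~\ref{lem:fluid}, it makes $n\,\E J(y,z)+O(\sqrt n)$ matches in expectation.

Let $J^*$ be the supremum of $J$ over deterministic controls that are constant on these intervals. The same lemma gives $\mathrm{OPT}\ge nJ^*-O(\sqrt n)$. For each realization of $(y,z)$, the three controls in Proposition~\ref{prop:ex2} are of this form. Therefore
\[
\mathrm{Reg}\ge cn\,\E\int_0^\sigma y_1\,ds-O(\sqrt n).
\]
In the network with the two classes exchanged, the same bound holds with $y_2=1-y_1$ in place of $y_1$.

Apply Lemma~\ref{lem:tv} with $\beta=2\omega\delta$ and $w_0=\omega/2$. The two laws on $\FF_m$ are within $\sqrt{24\omega m\delta^2}\le1/2$ in total variation. The variable $\int_0^\sigma y_1\,ds$ is $\FF_m$-measurable and lies in $[0,\sigma]$. Hence the two regrets sum to at least $cn\sigma/2-O(\sqrt n)$, which is of order $n^{2/3}$.
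\end{proof}

\subsection{Proof of Proposition \ref{prop:ex1}}
\begin{proof}
We compute the trajectory of the proposed schedule and then check that the indices have the order it prescribes. Write $z=4x$ and $\sigma=\kappa\delta$, where $\kappa\le1/2$ is fixed in Part 1. Then $w_{ij}x_j=r_{ij}z_j$ and $\nu_iw_{ij}=r_{ij}$. All limits are taken as $(\eta,\delta)\to(0,0)$ and are uniform in $s\in[0,1]$ and $\theta\in[1/2,2]$. All implicit constants are absolute. Each column of $r$ sums to at most $4$, so Eq.~\eqref{eq:adjexplicit} gives
\begin{equation}
\label{eq:logslope}
0\le\frac d{ds}\log\mu_j\le4\qquad\text{and}\qquad e^{-4}\le\mu_j\le1 .
\end{equation}

\paragraph{Part 1: The trajectory.}
For $i=1,2$, put $L_i=r_{iB}z_B+r_{iB'}z_{B'}$. Then
\begin{equation}
\label{eq:Ldiff}
L_2-L_1=2\delta(z_{B'}-z_B),\qquad|L_2-L_1|\le2\delta .
\end{equation}
The coordinates $z_A,z_{A'},z_E$ stay in $[0,\eta]$. The first two satisfy
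\begin{align*}
\dot z_A&=-e^{-L_1}(1-e^{-3z_A})-e^{-\theta z_E}(1-e^{-z_A}),\\
\dot z_{A'}&=-e^{-L_2}(1-e^{-3z_{A'}})-\chi\,(1-e^{-z_{A'}}),
\end{align*}
where $\chi=1$ before time $\sigma$ and $\chi=e^{-\theta z_E}$ afterwards. Thus
\[
|\dot z_A-\dot z_{A'}|\le4|z_A-z_{A'}|+6\eta\delta+\eta\,\one\{s<\sigma\},
\]
and Gr\"onwall's inequality gives
\begin{equation}
\label{eq:zdiff}
|z_A-z_{A'}|=O(\eta\delta).
\end{equation}

The classes $B$ and $B'$ head the list, so their equations involve no other coordinate. Their solution converges to that of
\[
\dot z^0_B=-2(1-e^{-z^0_B}),\qquad
\dot z^0_{B'}=-2e^{-z^0_B}(1-e^{-z^0_{B'}}),\qquad z^0_B(0)=z^0_{B'}(0)=1 .
\]
The function $\log(e^{z^0_B}-1)$ has derivative $-2$, while $\log(e^{z^0_{B'}}-1)$ has derivative $-2e^{-z^0_B}>-2$. Hence $z^0_{B'}>z^0_B>0$ on $(0,1]$. Define
\[
L=z^0_B+z^0_{B'},\qquad I(s)=\int_s^1e^{-L(v)}dv,\qquad h=6(z^0_{B'}-z^0_B)e^{-L}.
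\]
Since $L$ is strictly decreasing, $I$ is strictly concave. Since $h$ is continuous and is positive on $(0,1]$, there is $h_0\in(0,6]$ with $\int_s^1h\ge h_0(1-s)$ for all $s$. We fix $\kappa=h_0/32$.

\paragraph{Part 2: The classes $B,B'$ rank above $A,A'$.}
At $\eta=\delta=0$, substitution shows that Eq.~\eqref{eq:adjexplicit} is solved by
\[
\mu^0_B=\mu^0_{B'}=e^{-2I(s)},\qquad
\mu^0_A=\mu^0_{A'}=e^{-3I(s)-(1-s)},\qquad
\mu^0_E=e^{-2\theta(1-s)} .
\]
The right side of that equation is Lipschitz, and the trajectories converge uniformly. So $\mu\to\mu^0$ by Gr\"onwall's inequality, and then $\dot\mu\to\dot\mu^0$ by the equation itself.

For $j\in\{A,A'\}$ and $k\in\{B,B'\}$, the derivative of $\log(\mu_j/\mu_k)$ converges to $1+e^{-L}\ge1$. This logarithm vanishes at $s=1$. For small $\eta$ and $\delta$, it follows that
\begin{equation}
\label{eq:order1}
\max\{\mu_A,\mu_{A'}\}\le\min\{\mu_B,\mu_{B'}\}\quad\text{on }[0,1].
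\end{equation}

\paragraph{Part 3: The indices of $A$ and $A'$ differ by order $\delta$.}
By Eqs.~\eqref{eq:adjexplicit} and~\eqref{eq:order1},
\[
\frac d{ds}\log\mu_A=3e^{-L_1-3z_A}+e^{-z_A}\Big[1-(1-e^{-\theta z_E})\min\{1,\mu_E/\mu_A\}\Big].
\]
The same identity holds for $A'$, with $L_2$ in place of $L_1$. Let $\rho=\log(\mu_{A'}/\mu_A)$. The minimum above is $1$-Lipschitz in $\log\mu_A$, and its coefficient is $O(\eta)$. Subtracting the two identities and using Eqs.~\eqref{eq:Ldiff} and~\eqref{eq:zdiff},
\[
\dot\rho=-6\delta(z_{B'}-z_B)e^{-L_1}+O(\delta^2+\eta\delta+\eta|\rho|),\qquad\rho(1)=0 .
\]
Gr\"onwall's inequality gives $|\rho|=O(\delta)$, and hence $\dot\rho/\delta\to-h$ uniformly. For small $\eta$ and $\delta$,
\begin{equation}
\label{eq:rho}
\tfrac12h_0\delta(1-s)\le\rho(s)\le O(\delta).
\end{equation}

\paragraph{Part 4: The class $B$ ranks above $B'$.}
Suppose that $\mu_B=\mu_{B'}=q$ at some time. By Eq.~\eqref{eq:order1},
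\[
f_1(q)=e^{-L_1}\big[q-(1-e^{-3z_A})\mu_A\big],\qquad
f_2(q)=e^{-L_2}\big[q-(1-e^{-3z_{A'}})\mu_{A'}\big].
\]
Both brackets are at least $e^{-4}-3\eta$. By Eqs.~\eqref{eq:zdiff} and~\eqref{eq:rho}, they differ by $O(\eta\delta)$. Together with Eq.~\eqref{eq:Ldiff}, this gives $f_2(q)\ge(1-3\delta)f_1(q)>0$ for small $\eta$ and $\delta$. At such a time,
\[
\dot\mu_{B'}-\dot\mu_B=(4\delta^2-2\delta)f_1(q)+(4\delta^2+2\delta)f_2(q)\ge(2\delta^2-12\delta^3)f_1(q)>0,
\]
provided that $\delta<1/6$. Thus $\mu_B-\mu_{B'}$ has a negative derivative at each of its zeros, so it has at most one zero. It vanishes at $s=1$. Hence $\mu_B>\mu_{B'}$ on $[0,1)$.

\paragraph{Part 5: The choice of $\theta$.}
Let $\gamma=\log(\mu_E/\mu_{A'})$ and $\theta_0=(1+3I(0))/2$. Since $0<I(0)<1$, we have $\theta_0\in(1/2,2)$. The number $\gamma(\sigma)$ is continuous in $\theta$ and converges uniformly to $2(\theta_0-\theta)$. By the intermediate value theorem, we can choose $\theta\in[1/2,2]$ with $\gamma(\sigma)=0$, and any such choice tends to $\theta_0$. With this choice, $\gamma$ converges, together with its derivative, to
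\[
\gamma^0(s)=3\big[I(s)-(1-s)I(0)\big].
\]

The function $\gamma^0$ is strictly concave and vanishes at $0$ and $1$. So there are $0<s_1<s_2<1$ and $c_1>0$ such that $\dot\gamma^0\ge2c_1$ on $[0,s_1]$, $\gamma^0\ge2c_1$ on $[s_1,s_2]$, and $\dot\gamma^0\le-2c_1$ on $[s_2,1]$. For small $\eta$ and $\delta$, the function $\gamma$ satisfies these inequalities with $c_1$ in place of $2c_1$, and $\sigma<s_1$. Since $\gamma(\sigma)=\gamma(1)=0$,
\begin{equation}
\label{eq:gamma}
\gamma(s)\le-c_1(\sigma-s)\ \text{ on }[0,\sigma],\qquad\gamma\ge0\ \text{ on }[\sigma,1].
\end{equation}

Finally, $\log(\mu_E/\mu_A)=\gamma+\rho$. This is nonnegative on $[\sigma,1]$ by Eqs.~\eqref{eq:rho} and~\eqref{eq:gamma}. On $[0,\sigma]$, Eqs.~\eqref{eq:logslope} and~\eqref{eq:rho} give
\begin{equation}
\label{eq:EA}
\gamma+\rho\ge-4\kappa\delta+h_0\delta/4=h_0\delta/8 .
\end{equation}

Parts 2 and 4 verify the prescribed order for types 1 and 2. The inequality $\mu_E\ge\mu_A$ verifies it for type 3, and Eq.~\eqref{eq:gamma} verifies it for type 4. The schedule is therefore consistent. Since all indices are at least $e^{-4}$, Eqs.~\eqref{eq:gamma} and~\eqref{eq:EA} give the two required gaps on $[0,\sigma/2]$. Every condition used above holds once $\eta$ and $\delta$ are at most some absolute constant $\delta_0$. We take $\eta=\delta_0$.
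\end{proof}

\subsection{Proof of Proposition \ref{prop:ex2}}
\begin{proof}
Given $\omega\le1/100$, choose $a_0\ge1$ with $a_0e^{-a_0/3}\le\omega^2$. The estimates below hold with absolute constants for all controls and all $|\delta|\le\omega$. We fix $\omega$ small enough at the end.

Each coordinate in Eq.~\eqref{eq:anteode} decreases at rate at most $1/10+\omega$, so $x_j\in[1/3,1/2]$. Put $Y_j(s)=\int_0^sy_j$. Then $x_j=1/2-Y_j/10+O(\omega)$, and integrating Eq.~\eqref{eq:anteode} gives
\begin{equation}
\label{eq:Jexp}
J(y,z)=\frac1{10}+\frac{9\omega}{20}-\frac{9\omega}{100}\int_0^1(z_1Y_1+z_2Y_2)\,ds+O(\omega^2).
\end{equation}
Write Eq.~\eqref{eq:anteode} as $\dot x_j=-\phi_j(s,x_j)$. If $\phi$ depends smoothly on a parameter $\tau$, the variational equation gives
\begin{equation}
\label{eq:sens}
\frac{dJ}{d\tau}=\sum_j\int_0^1\mu_j\,\partial_\tau\phi_j\,ds,\qquad
\mu_j(s)=e^{-\int_s^1\partial_x\phi_j}=1-\frac{9\omega}{10}\int_s^1z_j+O(\omega^2).
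\end{equation}
We distinguish three cases according to $Z=\int_0^1z_1$. Recall that $Y_1(\sigma)\le\sigma\le\delta\le\omega$.

\paragraph{Case 1: $1/3\le Z\le2/3$.}
Some class $j$ has $Y_j(1/6)\ge1/12$, and $\int_{1/6}^1z_j\ge1/6$. The integral in Eq.~\eqref{eq:Jexp} is thus at least $1/72$. For control (i) it is zero. That control gains at least $\omega/800-O(\omega^2)$.

\paragraph{Case 2: $Z>2/3$.}
On $[0,\sigma)$, replace $y_1$ by $(1-\tau)y_1$ for $\tau\in[0,1]$, and adjust $y_2$ accordingly. By Eq.~\eqref{eq:sens},
\[
\frac{dJ}{d\tau}=\frac1{10}\int_0^\sigma y_1\big[\mu_2(1-e^{-a_0x_2})-\mu_1(1-e^{-a_0x_1})\big]ds .
\]
The bracket equals $\frac{9\omega}{10}(2Z-1)+O(\omega^2)$. Hence control (ii) gains at least $[3\omega/100-O(\omega^2)]\,Y_1(\sigma)$.

\paragraph{Case 3: $Z<1/3$.}
The value of control (iii) equals the value of $(y,z)$ with $\delta$ replaced by $-\delta$. By Eq.~\eqref{eq:sens} and $x_j\in[1/3,1/2]$,
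\[
\frac{dJ}{d\delta}=\frac{9\omega}{10}\int_0^1(z_1x_1-z_2x_2)\,ds+O(\omega^2)
\le\frac{9\omega}{10}\Big(\frac16-\frac29\Big)+O(\omega^2)=-\frac\omega{20}+O(\omega^2).
\]
Hence control (iii) gains at least $[\omega/10-O(\omega^2)]\,\delta$.

\medskip
For a sufficiently small absolute $\omega$, the gain in every case is at least $(\omega/1000)\,Y_1(\sigma)$. This proves the proposition with $c=\omega/1000$.
\end{proof}

\end{document}
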